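# Feature-ranks and nonlinear hierarchical formats: near-optimality, width and regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree network evaluates a function of $d$ variables by passing a few nonlinear features from each node of a dimension tree to its parent. For multilinear nodes, ranks computed separately at each node give the smallest widths and a near-optimal approximation. Pasco and Nouy introduced a nonlinear counterpart, the feature-rank, and found that the classical argument fails for it. We show that what feature-ranks control depends on the regularity required of the nodes. For measurable nodes, a leaves-to-root algorithm based on resampling keeps the prescribed feature spaces, and its mean squared error is at most four times the sum of the best errors at the separate nodes. For continuous nodes, Lipschitz feature-ranks at most $r$ imply an exact representation of width $2r+1$ in every dimension. When $r\ge2$, width $2r-1$ can fail even for the uniform approximation of a smooth function. For Lipschitz nodes no bound in terms of $r$ exists: feature-ranks at most $2$ can require width of order $\sqrt d$. Between the last two cases, the best Hölder exponent that can be guaranteed at width $w$ is $1-\Theta(r/w)$.

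## 1 Introduction

Surrogate models in high dimension often begin by replacing groups of variables with a few features. Repeating this reduction along a dimension tree gives a *tree network*, such as
$$
h\big(h_{12}(x_1,x_2),\,h_{34}(x_3,x_4)\big).
$$
Its *width* is the largest number of features that a node passes to its parent. For a fixed arity, approximation rates are governed by the width rather than by the dimension [2, 15]. One would therefore like to know which functions have narrow networks, and how to find their features.

For multilinear nodes both questions are settled. The least width at a node $\alpha$ is the rank of $u$ as a function of the two variables $x_\alpha$ and $x_{\alpha^c}$, and these widths are attained simultaneously [11]. The squared error of the hierarchical singular value decomposition is at most the sum of the best squared errors at the separate nodes [9]. This underlies the leaves-to-root learning algorithms of [18, 10].

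Pasco and Nouy [19] proved a nonlinear version of this error bound for trees with one level. For deeper trees they defined the *$\alpha$-feature-rank* as the least $r$ such that
$$
u(x)=f^\alpha\big(g^\alpha(x_\alpha),x_{\alpha^c}\big),\qquad g^\alpha(x_\alpha)\in\mathbb R^r. \tag{1}
$$
They observed that an orthogonal projection can increase this rank, which blocks the analysis of [18], and they left the hierarchical case open.

A more basic question lies behind this obstacle. The features in (1) are chosen separately, so $g^\alpha$ may use information that the features of its children have discarded. In a network it cannot. Do small feature-ranks imply that a narrow network exists at all?

Earlier work covers neighbouring situations. Abelson [1] relates the number of exchanged variables to derivative ranks, locally and for one cut. Farhoodi et al. [5] describe analytic superpositions with scalar features by differential equations. For exact computation with finitely many states, nestedness comes from Nerode's construction [17], and Gopalan, Klivans and Meka [8] use an approximate version for branching programs. The number $2r+1$ is familiar from embedding theorems [13, 12, 21, 3], which concern one feature map at a time. To our knowledge, the price of making nonlinear features nested has not been determined.

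### 1.1 Contributions and outline

Our first result removes the obstacle found in [19]. We replace projections by restrictions to random representatives. The resulting leaves-to-root algorithm satisfies
$$
\mathbb E\|u-\hat u\|_{L^2}^2\le 4\sum_{\alpha}\mathcal E_\alpha^*,
$$
where $\mathcal E^*_\alpha$ is the best squared error in (1). The class of profile functions $f^\alpha$ is arbitrary, and the constant does not depend on the depth.

Our second result concerns continuous nodes. Require the maps in (1) to be Lipschitz, and let $W(r)$ be the least width that suffices to represent every function with feature-ranks at most $r$, on every tree. We prove that
$$
2r\le W(r)\le 2r+1\qquad (r\ge2).
$$
For smooth functions, the upper bound only requires the gradient matrices of [19] to have rank at most $r$.

Our third result concerns stability. Let $\theta^*(r,w)$ be the supremum of the Hölder exponents that can be guaranteed at width $w$ with Lipschitz features, in the sense of Definition 2.3. Then
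$$
1-\frac{2r}{w}\le\theta^*(r,w)\le 1-\frac{r-1}{w+r-1}\qquad(r\ge2,\ w>2r).
$$
In particular, no function of the feature-ranks bounds the width of Lipschitz or $\mathcal C^1$ networks.

The constructions behind the last two results adapt classical embedding arguments. The obstructions cannot be read from any single node, since (1) holds at each of them. They show that a network must discard information at one node, and that this loss makes compression impossible at a later one.

Section 2 fixes the setting. Sections 3, 4 and 5 treat measurable, continuous and Lipschitz nodes. Section 6 lists what remains open.

## 2 Hierarchical setting

Let $D=\{1,\dots,d\}$ and let $\mathcal X$ be a product of $d$ compact intervals, equal to $[0,1]^d$ unless stated otherwise. We write $|\cdot|$ for the maximum norm. A dimension tree $T$ has root $D$ and the singletons as leaves. Each node $\alpha$ that is not a leaf is the disjoint union of its children $S(\alpha)$, of which there are at least two. There are at most $2d-2$ non-root nodes.

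**Definition 2.1 (Tree network).** A tree network is a family of maps $h_\alpha$ with values in $\mathbb R^{w_\alpha}$, where $w_D=1$. Its *features* are $z_\alpha=h_\alpha(x_\alpha)$ at a leaf, and
$$
z_\alpha(x_\alpha)=h_\alpha\big((z_\beta(x_\beta))_{\beta\in S(\alpha)}\big)
$$
at the other nodes. Its output is $z_D$ and its width is $\max_\alpha w_\alpha$.

Some regularity is needed in (1). Otherwise an injection of $\mathcal X_\alpha$ into $\mathbb R$ makes every feature-rank at most one.

**Definition 2.2 (Feature-rank).** For a Lipschitz function $u$, $\operatorname{rankf}_\alpha(u)$ is the least $r$ such that (1) holds with Lipschitz maps $f^\alpha$ and $g^\alpha$.

Two values of $x_\alpha$ are compared through the pseudometric
$$
\rho_\alpha(x,x')=\sup_{y\in\mathcal X_{\alpha^c}}|u(x,y)-u(x',y)|.
$$
We use three elementary facts. First, by Lipschitz extension, $\operatorname{rankf}_\alpha(u)\le r$ if and only if there is a Lipschitz map $g:\mathcal X_\alpha\to\mathbb R^r$ with
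$$
\rho_\alpha(x,x')\le C|g(x)-g(x')|. \tag{2}
$$
Second, changing one child at a time gives
$$
\rho_\alpha(x,x')\le\sum_{\beta\in S(\alpha)}\rho_\beta(x_\beta,x'_\beta). \tag{3}
$$
Third, if a network approximates $u$ with uniform error $\delta$, then
$$
z_\alpha(x)=z_\alpha(x')\quad\Longrightarrow\quad\rho_\alpha(x,x')\le2\delta. \tag{4}
$$

**Definition 2.3 (Regular representation).** Let $0<\theta\le1$. A network with output $u$ is *$\theta$-regular* if its features $z_\alpha$ are Lipschitz, its nodes $h_\alpha$ are $\theta$-Hölder, and
$$
\rho_\alpha(x,x')\le C|z_\alpha(x)-z_\alpha(x')|^\theta\qquad\text{for all }\alpha.
$$

The last condition says that the profile functions are $\theta$-Hölder on the features that occur. A representation with locally Lipschitz nodes is $1$-regular, after modifying the nodes outside compact sets.

## 3 Measurable nodes

In this section $\mu$ is a product probability measure, $X\sim\mu$, and $u\in L^2(\mu)$ is a Borel function. For each $\alpha\ne D$, fix a Borel set $\mathcal Z_\alpha\subset\mathbb R^{w_\alpha}$ and a class $\mathcal F_\alpha$ of measurable profile functions on $\mathcal Z_\alpha\times\mathcal X_{\alpha^c}$. Set
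$$
\mathcal E_\alpha(f,g)=\mathbb E\,|u(X)-f(g(X_\alpha),X_{\alpha^c})|^2 .
$$
Let $\mathcal E_\alpha^*$ be its infimum over $f\in\mathcal F_\alpha$ and measurable $g:\mathcal X_\alpha\to\mathcal Z_\alpha$.

### 3.1 A leaves-to-root algorithm

Averaging over some variables may destroy the form (1), but substituting values for them cannot. The algorithm therefore attaches to each feature value a representative $s_\alpha(z)\in\mathcal X_\alpha$. It uses independent seeds $\omega_\alpha$, uniform on $[0,1]$ and independent of $X$.

Once the children of $\alpha$ have been treated, put
$$
V_\alpha=(z_\beta(X_\beta))_{\beta\in S(\alpha)},\qquad
\sigma_\alpha(v)=(s_\beta(v_\beta))_{\beta\in S(\alpha)} .
$$
At a leaf, put $V_\alpha=X_\alpha$ and $\sigma_\alpha=\mathrm{id}$. For $\alpha\ne D$, with the seeds below $\alpha$ held fixed, perform two steps.

1. Choose $f_\alpha\in\mathcal F_\alpha$ and a map $h_\alpha$ with values in $\mathcal Z_\alpha$, using the loss
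$$
\eta_\alpha(f,h)=\mathbb E_X\,\big|u(\sigma_\alpha(V_\alpha),X_{\alpha^c})-f(h(V_\alpha),X_{\alpha^c})\big|^2 .
$$
2. Use $\omega_\alpha$ to draw $s_\alpha(z)$, for every $z$, from the conditional law of $\sigma_\alpha(V_\alpha)$ given $h_\alpha(V_\alpha)=z$.

At the root, set $h_D=u\circ\sigma_D$ and call the output $\hat u$.

Step 1 is a collective dimension reduction problem in the sense of [19], with only $\sum_{\beta\in S(\alpha)}w_\beta$ inputs. We require its solution to depend measurably on the seeds below $\alpha$, and on no others. Step 2 can be carried out jointly measurably, since any probability kernel on a Euclidean space can be generated from one uniform variable.

### 3.2 Near-optimality

**Theorem 3.1.** *For any choices in step 1,*
$$
\mathbb E\|u-\hat u\|_{L^2}^2\le4\sum_{\alpha\ne D}\mathbb E\,\eta_\alpha(f_\alpha,h_\alpha). \tag{5}
$$
*For any fixed $f$ and $g$,*
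$$
\mathbb E\,\eta_\alpha(f,g\circ\sigma_\alpha)=\mathcal E_\alpha(f,g). \tag{6}
$$
*Consequently, if step 1 minimizes $\eta_\alpha$ up to a tolerance $\tau$, then*
$$
\mathbb E\|u-\hat u\|_{L^2}^2\le4\sum_{\alpha\ne D}(\mathcal E_\alpha^*+\tau).
$$

The proof splits the error into a forward and a backward martingale. This device goes back to Lyons and Zheng, and is used in [16] for reversible Markov chains. The constant $4$ also appears in Gao's union bound for products of projections [7].

*Proof.* List the non-root nodes as $\alpha_1,\dots,\alpha_K$, children before parents. Put $X^0=X$. Obtain $X^k$ from $X^{k-1}$ by replacing the block $\alpha_k$ with $s_{\alpha_k}(z_{\alpha_k}(X_{\alpha_k}))$. A treated block is not modified again until its parent is treated. Hence
$$
X^{k-1}_{\alpha_k}=\sigma_{\alpha_k}(V_{\alpha_k}),\qquad u(X^K)=\hat u(X).
$$

Fix $k$. Write $\alpha=\alpha_k$ and $Z=h_\alpha(V_\alpha)$, and let $\omega_<$ denote the seeds strictly below $\alpha$. The outer block $Y=X^{k-1}_{\alpha^c}=X^k_{\alpha^c}$ depends only on $X_{\alpha^c}$ and on seeds of nodes disjoint from $\alpha$. It is therefore independent of $(X_\alpha,\omega_<,\omega_\alpha)$. By step 2, the inner blocks $X^{k-1}_\alpha$ and $X^k_\alpha$ have the same law given $(Z,\omega_<)$. By induction, every $X^k$ has law $\mu$. In particular $\sigma_\alpha(V_\alpha)$ has law $\mu_\alpha$ and is independent of $X_{\alpha^c}$, which proves (6).

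Define
$$
m_k=\mathbb E[u(X^{k-1})\mid Z,\omega_<,Y],\qquad a_k=u(X^{k-1})-m_k,\qquad b_k=u(X^k)-m_k .
$$
The variables $a_k$ and $b_k$ have the same law. Since $f_\alpha(Z,Y)$ is a function of the conditioning variables,
$$
\mathbb E\,a_k^2=\mathbb E\,b_k^2\le\mathbb E\,\eta_\alpha(f_\alpha,h_\alpha). \tag{7}
$$

The variable $b_k$ is determined by $X$ and the first $k$ seeds. By step 2, it has mean zero given $X$ and the first $k-1$ seeds. Thus the $b_k$ are pairwise orthogonal.

For the $a_k$, let $\mathcal G_k$ be generated by all the seeds, the features $z_\beta(X_\beta)$ of the maximal nodes among $\alpha_1,\dots,\alpha_k$, and the coordinates of $X$ outside those nodes. These $\sigma$-algebras decrease with $k$ because the features are nested, and $X^k$ is $\mathcal G_k$-measurable. Given the seeds, $\mathcal G_k$ is generated by $Z$ and by functions of $X_{\alpha^c}$. Independence of $X_\alpha$ and $X_{\alpha^c}$ therefore gives $\mathbb E[u(X^{k-1})\mid\mathcal G_k]=m_k$. So $a_k$ is $\mathcal G_{k-1}$-measurable and has mean zero given $\mathcal G_k$. Thus the $a_k$ are pairwise orthogonal as well.

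Finally, $\hat u(X)-u(X)=\sum_kb_k-\sum_ka_k$. The triangle inequality and (7) give (5). The last claim follows by comparing $(f_\alpha,h_\alpha)$ with $(f,g\circ\sigma_\alpha)$ and using (6). ∎

Any network $v$ with features in $\mathcal Z_\alpha$ and profiles in $\mathcal F_\alpha$ satisfies $\mathcal E_\alpha^*\le\|u-v\|^2_{L^2}$. The algorithm is thus within a factor $8(d-1)$ of every such network, up to the tolerance. Its output has features in the same sets, but its own profiles need not lie in $\mathcal F_\alpha$.

As a mere existence statement this would be empty for unrestricted real features, whose digits can store all of $x_\alpha$. With finitely many feature values it gives a two-sided bound on the best error.

**Corollary 3.2.** *Let the sets $\mathcal Z_\alpha$ be finite and the profiles unrestricted. Let $\mathcal N$ be the set of outputs of measurable networks with features in these sets. Then*
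$$
\max_{\alpha\ne D}\mathcal E_\alpha^*\le\inf_{v\in\mathcal N}\|u-v\|_{L^2}^2\le4\sum_{\alpha\ne D}\mathcal E_\alpha^* .
$$

*Proof.* The left inequality was just observed. For the right one, take nearly optimal pairs $(f^\alpha,g^\alpha)$, use $h_\alpha=g^\alpha\circ\sigma_\alpha$ in (5), and fix seeds for which the error is at most its mean. ∎

**Remark 3.3.** Features $g^\alpha$ learnt separately, for instance with the surrogates of [19], can also be nested directly. Set $h_\alpha=g^\alpha\circ\sigma_\alpha$ and draw $s_\alpha(z)$ from the law of $X_\alpha$ given $g^\alpha(X_\alpha)=z$. Then $(X^k)$ is a Markov chain whose $k$-th transition is the conditional expectation $P_k$ given $(g^{\alpha_k},x_{\alpha_k^c})$, which is self-adjoint. Take $m_k=(P_ku)(X^{k-1})=(P_ku)(X^k)$. The $b_k$ are martingale differences for this chain, and the $a_k$ for its reversal. The mean squared error is therefore at most $4\sum_k\|u-P_ku\|_{L^2}^2$, and any valid Poincaré bounds on these terms certify the whole network.

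Suppose moreover that each $g^\alpha$ is the first block of a diffeomorphism $\varphi^\alpha$, as in [22], which maps $\mathcal X_\alpha$ onto a product set and $\mu_\alpha$ to a product measure. Then one can take $s_\alpha(z)=(\varphi^\alpha)^{-1}(z,\xi_\alpha)$ with $\xi_\alpha$ random, and the nodes are as smooth as $u$ and the $\varphi^\alpha$.

## 4 Continuous nodes

Continuous representatives need not exist. In Sections 4.1 and 4.2 we avoid them by embedding the spaces $(\mathcal X_\alpha,\rho_\alpha)$, which are compatible with each other by (3). This doubles the width. Section 4.3 shows that no construction avoids the doubling.

### 4.1 Width $2r+1$ is sufficient

The next lemma follows the probabilistic argument of Hunt and Kaloshin [12], with Lipschitz functions in place of linear functionals. We use the following form of Bourgain's theorem, due to Matoušek [14]: every metric space with $n\ge2$ points embeds in $\ell_\infty^k$, with $k=O(\log^2n)$ and distortion $O(\log n)$.

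**Lemma 4.1.** *Let $w>2r$, $0<\theta<1-2r/w$ and $0\le\delta\le1$. Let $(Z,\rho)$ be a pseudometric space of diameter at most $1$. Assume that, for every $t\in(0,1]$ with $t\ge\delta$, it is a union of at most $(3/t)^r$ sets of diameter at most $t$. Then there is a $1$-Lipschitz map $\Phi:Z\to\mathbb R^w$ such that*
$$
\rho(x,x')\le C\big(|\Phi(x)-\Phi(x')|+\delta\big)^\theta,
$$
*where $C$ depends only on $r,w,\theta$.*

*Proof.* For each $j\ge0$ with $2^{-j}\ge\delta$, let $N_j$ be a maximal set with pairwise distances greater than $2^{-j}$. It has at most $3^r2^{jr}$ points. Embed $N_j$ as above and extend each coordinate to $Z$. This gives at most $C(1+j)^2$ functions $\phi_{j,i}$, each $1$-Lipschitz and vanishing at a fixed base point, with
$$
\max_i|\phi_{j,i}(x)-\phi_{j,i}(x')|\ge\frac{\rho(x,x')}{C(1+j)}\qquad(x,x'\in N_j).
$$
Take independent vectors $\xi_{j,i}$, uniform on $[-1,1]^w$, and set
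$$
\Phi=c\sum_{j,i}(1+j)^{-4}\phi_{j,i}\,\xi_{j,i}.
$$
For a small enough constant $c>0$, this map is always $1$-Lipschitz.

For distinct $x,x'\in N_j$, condition on all the vectors except the one attaining the maximum above. We obtain
$$
\mathbb P\big(|\Phi(x)-\Phi(x')|\le3\cdot2^{-j}\big)\le\Big(\frac{C(1+j)^52^{-j}}{\rho(x,x')}\Big)^w .
$$
The probability that this event occurs for some $j$ and some pair in $N_j$ with $\rho(x,x')\ge A2^{-j\theta}$ is thus at most
$$
CA^{-w}\sum_{j\ge0}(1+j)^{5w}\,2^{j(2r-w(1-\theta))}.
$$
The series converges. Fix $A$ so that this bound is below $1$, and fix an outcome with no such pair.

Now let $x,x'\in Z$ and $t=|\Phi(x)-\Phi(x')|+\delta$. The case $t>1$ is trivial. If $2^{-j}\ge t$, choose points of $N_j$ within $2^{-j}$ of $x$ and $x'$. Their images are within $3\cdot2^{-j}$ of each other, so $\rho(x,x')\le(A+2)2^{-j\theta}$. Take the largest such $j$, or let $j\to\infty$ if $t=0$. ∎

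**Theorem 4.2.** *Let $T$ have depth $L$ and at most $a$ children per node. Let $u$ be $1$-Lipschitz and $0\le\delta\le1/4$. Assume that for every interior node $\alpha\ne D$,*
$$
\sup_x|u(x)-f^\alpha(g^\alpha(x_\alpha),x_{\alpha^c})|\le\delta,
$$
*where $g^\alpha$ takes values in $[0,1]^r$ and $f^\alpha$ is $1$-Lipschitz in its first argument. Let $w>2r$ and $0<\theta<1-2r/w$. Then there is a network of width at most $w$, whose nodes are $\theta$-Hölder with constant $C$, and whose uniform error is at most $C\delta^{\theta^L}$. The constant $C$ depends only on $a,r,w,\theta$. If $\delta=0$, the network is a $\theta$-regular representation of $u$.*

*Proof.* We have $\rho_\alpha(x,x')\le|x-x'|\le1$, and
$$
\rho_\alpha(x,x')\le|g^\alpha(x)-g^\alpha(x')|+2\delta .
$$
Cutting $[0,1]^r$ into cubes of side at most $t/2$ shows that Lemma 4.1 applies with $4\delta$ in place of $\delta$. Let $\Phi_\alpha$ be the resulting map. At the leaves take $\Phi_\alpha(x)=x$, and at the root take $\Phi_D=u$.

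For an interior node put $\Psi(x)=(\Phi_\beta(x_\beta))_{\beta\in S(\alpha)}$. By (3), there is $C_1\ge1$ such that
$$
|\Phi_\alpha(x)-\Phi_\alpha(x')|\le\rho_\alpha(x,x')\le C_1\big(|\Psi(x)-\Psi(x')|^\theta+\delta^\theta\big).
$$
Define, coordinate by coordinate,
$$
h_\alpha(z)=\inf_{x'}\big(\Phi_\alpha(x')+C_1|z-\Psi(x')|^\theta\big). \tag{8}
$$
This map is $\theta$-Hölder with constant $C_1$, and $|h_\alpha\circ\Psi-\Phi_\alpha|\le C_1\delta^\theta$. Use the identity at the leaves. The errors $\delta_\alpha=\sup|z_\alpha-\Phi_\alpha|$ vanish at the leaves and satisfy
$$
\delta_\alpha\le C_1\Big(\max_{\beta\in S(\alpha)}\delta_\beta^\theta+\delta^\theta\Big).
$$
By induction, $\delta_\alpha\le(2C_1)^{1/(1-\theta)}\delta^{\theta^k}$ at a node of height $k$. If $\delta=0$, then $z_\alpha=\Phi_\alpha$ for every $\alpha$, and the conditions of Definition 2.3 hold. ∎

After rescaling $u$ and the $g^\alpha$, the case $\delta=0$ applies to every function with feature-ranks at most $r$. This proves $W(r)\le2r+1$ and $\theta^*(r,w)\ge1-2r/w$.

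### 4.2 A gradient-based criterion

Assume that the product measure $\mu$ has full support. Following [19], let
$$
M_\alpha(x_\alpha)=\mathbb E\big[\nabla_\alpha u(x_\alpha,X_{\alpha^c})\nabla_\alpha u(x_\alpha,X_{\alpha^c})^T\big],
\qquad m_\alpha=\max_{x_\alpha}\operatorname{rank}M_\alpha(x_\alpha).
$$
By continuity, $m_\alpha$ is the least $m$ for which the indicator $\varepsilon_m=\sum_{i>m}\mathbb E\,\lambda_i(M_\alpha(X_\alpha))$ of [19] vanishes. That paper raises the question of whether $\varepsilon_m=0$ implies exact reducibility. With $2m+1$ features and continuous profiles, the answer is positive for smooth functions. It holds at all nodes at once, and needs no assumption on level sets.

**Proposition 4.3.** *Let $u$ be $\mathcal C^d$ on a neighbourhood of $\mathcal X$. Every continuous network representing $u$ has $w_\alpha\ge m_\alpha$ for all $\alpha\ne D$. There is one with $w_\alpha=2m_\alpha+1$ for all $\alpha\ne D$.*

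*Proof.* Consider the $\mathcal C^d$ map $U_\alpha:x\mapsto u(x,\cdot)$, with values in $\mathcal C(\mathcal X_{\alpha^c})$. Its derivative has the same kernel as $M_\alpha(x)$. So $U_\alpha$ is injective on some disc of dimension $m_\alpha$. By (4), $z_\alpha$ is injective on that disc too, and invariance of domain gives $w_\alpha\ge m_\alpha$.

Federer's version of Sard's theorem [6, 3.4.3] concerns a $\mathcal C^k$ map from an open subset of $\mathbb R^n$ to a normed space. It states that the image of the set where the derivative has rank at most $m<n$ is $\mathcal H^{m+(n-m)/k}$-null. Hence $Z_\alpha=U_\alpha(\mathcal X_\alpha)$ is $\mathcal H^{m_\alpha+1}$-null. When $m_\alpha=\#\alpha$ this is immediate, since $U_\alpha$ is Lipschitz. By the theorems of Szpilrajn and Menger–Nöbeling [13], the compact set $Z_\alpha$ has topological dimension at most $m_\alpha$ and embeds in $\mathbb R^{2m_\alpha+1}$.

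Let $\Phi_\alpha$ be $U_\alpha$ followed by this embedding, and let $\Phi_D=u$. By (3), $\Phi_\alpha$ is a function of $(\Phi_\beta)_{\beta\in S(\alpha)}$. This function is continuous on the range of $(\Phi_\beta)_\beta$ by compactness, and Tietze's theorem extends it. ∎

For polynomials one obtains a nonlinear cross approximation, whose features are evaluations of $u$. The dimension count below is that of [21, 3].

**Proposition 4.4.** *Let $u$ be a polynomial. For Lebesgue-almost every choice of points $y^\alpha_1,\dots,y^\alpha_{2m_\alpha+1}\in\mathcal X_{\alpha^c}$, the maps $\Phi_\alpha(x)=(u(x,y_j^\alpha))_j$ are the features of a $1$-regular representation of $u$.*

*Proof.* We use the standard properties of semialgebraic dimension [4]. The set $Z_\alpha$ is semialgebraic, of dimension at most $m_\alpha$, in a finite-dimensional space of polynomials. The closure $\Sigma$ of its normalized nonzero differences is compact, avoids $0$, and has dimension at most $2m_\alpha$.

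Put $w=2m_\alpha+1$ and $n=\#\alpha^c$. The tuples $(v,y_1,\dots,y_w)$ with $v\in\Sigma$ and $v(y_j)=0$ for all $j$ form a set of dimension at most $2m_\alpha+w(n-1)<wn$. For almost every $(y_j)$, therefore, $\max_j|v(y_j)|$ is positive on $\Sigma$, hence bounded below by some $c>0$. This gives
$$
c\,\rho_\alpha(x,x')\le|\Phi_\alpha(x)-\Phi_\alpha(x')|\le\rho_\alpha(x,x').
$$
Apply (8) with $\theta=1$ and $\delta=0$. ∎

### 4.3 Width $2r$ is necessary

**Theorem 4.5.** *For every $r\ge2$ there are a binary tree and a $\mathcal C^\infty$ function $u$ of $4r^2+2r+1$ variables, with values in $[0,1]$, such that:*

1. *at every node, (1) holds with $r$ features of class $\mathcal C^\infty$ and a profile of class $\mathcal C^1$;*
2. *every continuous network of width at most $2r-1$ has uniform error at least $1/(4r-2)$.*

The function carries discrete labels that can change only where an amplitude vanishes. A feature chosen separately can remember the labels, and use them to lay out many pieces side by side in $\mathbb R^r$. A narrow network must lose the labels early. It then receives the same pieces glued together, and they no longer fit. Two lemmas express these two sides.

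**Lemma 4.6.** *Let $r\ge2$, and split the coordinates of $\mathbb R^n$ into blocks of size at most $r$. There are a linear map $G:\mathbb R^n\to\mathbb R^r$ and Lipschitz functions $\lambda_i$, with $\lambda_i^2\in\mathcal C^1$, such that $q_i=\lambda_i(Gq)$ for every $q\ge0$ with at most one nonzero block.*

*Proof.* For each block choose a basis of $\mathbb R^r$, so that the positive cones of these bases meet only at the origin. Narrow cones around distinct directions will do. Let $G$ send the coordinate vectors of each block to distinct vectors of its basis. Let $\lambda_i$ be the corresponding linear coordinate, multiplied by a smooth angular cutoff that equals $1$ on its cone and $0$ on the others. This function is homogeneous of degree one and smooth away from the origin. So it is Lipschitz, and its square is $\mathcal C^1$. ∎

Let $e_1,e_2,e_3$ be Euclidean unit vectors in the plane at mutual angles $2\pi/3$. Let $Y$ be the tripod with *legs* $[0,1]e_\ell$ and *tips* $e_\ell$. The next lemma is a form of the classical fact that $Y^r$ does not embed in $\mathbb R^{2r-1}$; see [20].

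**Lemma 4.7.** *For every continuous $\phi:Y^r\to\mathbb R^{2r-1}$ there are $p,p'\in Y^r$, an index $i$ and legs $\ell\ne\ell'$ such that*
$$
\phi(p)=\phi(p'),\qquad p_i=e_\ell,\qquad p'_i\in[0,1]e_{\ell'} .
$$

*Proof.* The six cones spanned by $e_\ell$ and $-e_{\ell'}$, with $\ell\ne\ell'$, tile the plane. Write $\xi=se_\ell-s'e_{\ell'}$ with $s,s'\ge0$, and put $P(\xi)=se_\ell$ and $\nu(\xi)=\max(s,s')$. These maps are well defined and continuous, $\nu$ is even, and $P(-\xi)=s'e_{\ell'}$. The set
$$
\{(\xi_1,\dots,\xi_r):\ \max_i\nu(\xi_i)=1\}
$$
is symmetric and radially homeomorphic to $\mathbb S^{2r-1}$. Apply the Borsuk–Ulam theorem to $\phi(P\xi_1,\dots,P\xi_r)$, and exchange the two antipodal points if needed. ∎

*Proof of Theorem 4.5.* **Construction.** On $[-3,3]^2$ define
$$
A_\ell(p)=\sin^2\vartheta(\|p-2e_\ell\|_2),\qquad A=A_1+A_2+A_3,
$$
where $\vartheta$ is smooth and nonincreasing, equals $\pi/2$ on $[0,1]$, and vanishes on $[3/2,\infty)$. The $A_\ell$ have disjoint supports. The function $A$ is nondecreasing along each segment from $0$ to $2e_\ell$, and $A(e_\ell)=1$.

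Call a *bump* the square of a nonnegative smooth function with maximum $1$. The functions $A_\ell$ and $1-A$ are bumps. Choose bumps $b_\ell$ with $b_\ell(2e_\ell)=1$ that vanish for $\|p-2e_\ell\|_2\ge1$, and put $b=b_1+b_2+b_3$. Choose also bumps $\chi_1,\dots,\chi_r$ on $[0,1]$ with disjoint supports.

A *module* has variables $p_1,\dots,p_r\in[-3,3]^2$ and $t\in[0,1]$. Each $p_i$ is a node with two leaves, and the subtree joins $p_1,\dots,p_r,t$ one at a time in this order. For a label $\kappa=(i,\ell)$ put
$$
\mathsf A_\kappa=\chi_i(t)A_\ell(p_i),\qquad
\mathsf H_\kappa=\chi_i(t)\,b_\ell(p_i)\prod_{j\ne i}b(p_j).
$$
At most one $\mathsf A_\kappa$ is nonzero, and $\mathsf H_\kappa>0$ implies $\mathsf A_\kappa>0$. The *amplitude* of the module is
$$
\mathsf A=\sum_\kappa\mathsf A_\kappa=\sum_i\chi_i(t)A(p_i).
$$

Take $2r$ modules and join them in $r$ pairs. For the $j$-th pair and a label $\iota=(\kappa,\kappa')$, put
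$$
\mathsf A^j_\iota=\mathsf A_\kappa\mathsf A'_{\kappa'},\qquad
\mathsf H^j_\iota=\mathsf H_\kappa\mathsf H'_{\kappa'},\qquad
\mathsf A^j=\sum_\iota\mathsf A^j_\iota=\mathsf A\mathsf A',
$$
where primes refer to the second module. Join the pairs one at a time into a node $\gamma$. The root joins $\gamma$ with one last variable $v$. With bumps $\phi_{j,\iota}$ of disjoint supports, define
$$
u=\sum_{j,\iota}\phi_{j,\iota}(v)\,\mathsf H^j_\iota\prod_{j'\ne j}\mathsf A^{j'} .
$$

**Feature-ranks.** Nodes with at most two variables need no argument. At every other node we list functions, grouped into blocks of size at most $r$.

- At $\{p_1,\dots,p_k\}$, one block is $(1-A(p_i))_{i\le k}$. Each product $\prod_{i\le k}b_{\ell_i}(p_i)$ forms a further block.
- At a module the blocks are $(\mathsf A_\kappa,\mathsf H_\kappa)$. At a pair they are $(\mathsf A^j_\iota,\mathsf H^j_\iota)$.
- At the union of the first $k$ pairs there is one block for each $(\iota_1,\dots,\iota_k)$. It contains the $k$ functions $\mathsf H^j_{\iota_j}\prod_{j'\le k,\,j'\ne j}\mathsf A^{j'}_{\iota_{j'}}$. If $k<r$, it also contains $\prod_{j\le k}\mathsf A^j_{\iota_j}$.

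At most one block is nonzero at any point. In the first case this is because $b_\ell>0$ forces $A=1$. In the others, a nonzero entry forces the labelled amplitudes of its block to be positive, and this determines the labels.

In every case $u$ is an affine function of the listed functions, with coefficients smooth in the remaining variables. Each listed function is $q_i^2$ for a smooth $q_i\ge0$. Lemma 4.6, with the feature map $Gq$, proves the first assertion.

**The network loses a label.** Consider a continuous network of width at most $2r-1$ and uniform error $\delta<1/2$. In one module, let $\beta=\{p_1,\dots,p_r\}$. Apply Lemma 4.7 to $z_\beta$ on $Y^r$, obtaining $p,p',i,\ell,\ell'$. Fix $t$ with $\chi_i(t)=1$.

The other variables can be set so that $u=A(p_i)$. To do so, give every other module amplitude $1$, make $\mathsf H^j_\iota=1$ in another pair, and choose $v$ with $\phi_{j,\iota}(v)=1$. Hence (4) gives $A(p_i')\ge1-2\delta$.

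Define $\pi(s)$ for $s\in[0,1]$ by moving every coordinate of $p$ linearly along a leg containing it, up to twice the tip of that leg. For $s\in[-1,0)$ do the same from $p'$, with parameter $|s|$, using the leg $\ell'$ for $p_i'$. The path $\pi$ jumps at $0$, but $z_\beta\circ\pi$ is continuous because $z_\beta(p)=z_\beta(p')$. Along this path:

- the amplitude is at least $1-2\delta$;
- $\mathsf H_{(i,\ell)}$ equals $1$ at $s=1$ and vanishes for $s\le0$;
- $\mathsf H_{(i,\ell')}$ equals $1$ at $s=-1$ and vanishes for $s\ge0$.

**The glued pieces do not fit.** Construct such a path in every module. Each pair is then parametrized by $[-1,1]^2$. In this square, identify $Y$ with the segments from the centre to three of the corners. For each of these corners, some $\mathsf H^j_\iota$ equals $1$ there and vanishes on the other two segments.

The feature $z_\gamma$ is a continuous function of the features $z_\beta$ of the modules. It therefore defines a continuous map from $Y^r$ to $\mathbb R^{2r-1}$. By Lemma 4.7, two of our configurations have the same $z_\gamma$, although some $\mathsf H^j_\iota$ equals $1$ in the first and $0$ in the second. Choosing $v$ with $\phi_{j,\iota}(v)=1$ and using (4), we get
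$$
2\delta\ge(1-2\delta)^{2r-2}\ge1-(4r-4)\delta .
$$
Thus $\delta\ge1/(4r-2)$. ∎

## 5 Lipschitz nodes

The exponent in Theorem 4.2 tends to $1$ as the width grows. This section shows that it cannot reach $1$, and that the loss has the right order.

**Theorem 5.1.** *Let $r\ge2$, $w\ge1$ and $N\ge2$. There are a binary tree and a Lipschitz function $u$ of $N(w+4)+2$ variables, with all feature-ranks at most $r$, such that every $\theta$-regular representation of width at most $w$ satisfies*
$$
\theta\le\Big(1+\frac{r-1}{N}\Big)\frac{w}{w+r-1}. \tag{9}
$$

The information that the network loses is now a continuous variable. We force this loss with a classical consequence of Lebesgue's covering theorem [13]. That theorem states that a finite open cover of $[0,1]^k$ with multiplicity at most $k$ has a member meeting two opposite faces.

**Lemma 5.2.** *Every continuous map $\phi:[0,1]^{w+1}\to\mathbb R^w$ has a level set whose projection on some coordinate is all of $[0,1]$.*

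*Proof.* Cover $\mathbb R^w$ by open sets of diameter at most $1/n$, with multiplicity at most $w+1$. The connected components of their preimages form an open cover of the cube with the same multiplicity bound. Pass to a finite subcover. One member $U_n$ meets two opposite faces, so its projection on some coordinate $\ell_n$ is $[0,1]$.

Along a subsequence, $\ell_n=\ell$ is constant and $\phi(U_n)$ converges to a point $z$. Given $y\in[0,1]$, choose points of $U_n$ whose $\ell$-th coordinate is $y$. Any accumulation point lies in $\phi^{-1}(z)$. ∎

*Proof of Theorem 5.1.* **Modules.** A module now has variables $p\in[-1,1]^2$ and $y_1,\dots,y_{w+1},t\in[0,1]$, joined one at a time in this order.

Fix distinct Euclidean unit vectors $e_1,\dots,e_{w+1}$ in the plane. Choose Lipschitz functions $a_\ell\ge0$, at most one of which is nonzero at any point, with $a_\ell(se_\ell)=s$ for $s\in[0,1]$. The Euclidean norm times an angular cutoff will do. Choose bumps $\tilde\chi_\ell$ on $[0,1]$ with disjoint supports, and bumps $\chi_\ell$ supported where $\tilde\chi_\ell=1$. Put
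$$
\mathsf a=\sum_\ell\chi_\ell(t)a_\ell(p),\qquad
\mathsf y=\sum_\ell\tilde\chi_\ell(t)y_\ell\in[0,1].
$$
Then
$$
\mathsf a\mathsf y=\sum_\ell\chi_\ell(t)\,a_\ell(p)y_\ell . \tag{10}
$$

**Construction.** Take $N$ modules, with outputs $(\mathsf a^l,\mathsf y^l)$, and two further variables $s,v\in[0,1]$. Let $\gamma_i$ be the node containing $s$ and the first $i$ modules. The root joins $\gamma_N$ and $v$.

For $n\in\{2,4,8,\dots\}$ set
$$
\kappa=\frac N{r-1},\qquad R_n=n^{-\kappa},\qquad\tau_n=\frac{R_n}{10n}.
$$
For $1\le i\le N$ and $j\in\{1,\dots,n\}^i$, define
$$
H^i_{n,j}=\Big(\tau_n-\max\Big\{\big|s-\tfrac1n\big|,\ \max_{l\le i}|\mathsf a^l-R_n|,\ \max_{l\le i}\big|\mathsf a^l\mathsf y^l-R_n\tfrac{j_l}{n}\big|\Big\}\Big)_+ .
$$
If $H^i_{n,j}>0$, then $R_n|\mathsf y^l-j_l/n|<2\tau_n$. So $(s,\mathsf y^1,\dots,\mathsf y^i)$ lies in the box
$$
B_{n,j}=\Big\{\big|s-\tfrac1n\big|\le\tfrac1{10n},\quad\big|\mathsf y^l-\tfrac{j_l}{n}\big|\le\tfrac1{5n}\ \text{ for all }l\le i\Big\}.
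$$
Two distinct boxes with indices $n\le n'$ are at distance at least $1/(3n)$. Hence at most one entry of the family $H^i=(H^i_{n,j})_{n,j}$ is nonzero.

Assign distinct binary words of length $N\log_2n$ to the $n^N$ indices $j\in\{1,\dots,n\}^N$. Let $\phi_{n,j}$ be the piecewise linear function on $[0,1]$ that interpolates the word of $j$ at equally spaced knots. Define
$$
u=\sum_{n,j}H^N_{n,j}\,\phi_{n,j}(v).
$$
This function is Lipschitz in $v$, since $\tau_nN\log_2n$ is bounded. Each entry of $H^N$ is the minimum of an entry of $H^i$ and a function of the later modules. Since $H^N$ has at most one nonzero entry,
$$
\rho_{\gamma_i}(x,x')\le2\|H^i(x)-H^i(x')\|_\infty . \tag{11}
$$
In particular, $u$ is a Lipschitz function of $s$, $v$ and the pairs $(\mathsf a^l,\mathsf a^l\mathsf y^l)$.

**Feature-ranks.** A whole module has the two features $(\mathsf a,\mathsf a\mathsf y)$. At its inner node $\{p,y_1,\dots,y_k\}$, apply Lemma 4.6 to the blocks $(a_\ell,a_\ell y_\ell)$ for $\ell\le k$ and $(a_\ell)$ for $\ell>k$. By (10) and (2), the feature-rank there is at most $2$.

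It remains to treat $\gamma_i$. For each $n$, choose points
$$
c_{n,j}\in\big[\tfrac1n,\tfrac5{4n}\big]^{r-1},\qquad j\in\{1,\dots,n\}^i,
$$
at mutual distances at least $\tau_n$. This is possible because $(4n\tau_n)^{-(r-1)}\ge n^N$. For distinct indices with $n\le n'$ we then have
$$
\tau_n\le|c_{n,j}-c_{n',j'}|\le\frac5{4n}.
$$
The map equal to $c_{n,j}$ on $B_{n,j}$ is therefore $4$-Lipschitz on the union of the boxes. Extend it to a Lipschitz map $c$, and put
$$
g=\big(\|H^i\|_\infty,\ c(s,\mathsf y^1,\dots,\mathsf y^i)\big)\in\mathbb R^r .
$$
This map is Lipschitz in the original variables. It uses $\mathsf y^l$ even where $\mathsf a^l=0$.

If $H^i(x)$ and $H^i(x')$ are nonzero at different indices, with $n\le n'$, their distance is at most $\tau_n\le|g(x)-g(x')|$. Otherwise their distance is the difference of their norms, which is again at most $|g(x)-g(x')|$. By (11) and (2), $\operatorname{rankf}_{\gamma_i}(u)\le r$.

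**The obstruction.** Consider a $\theta$-regular representation of width at most $w$. In each module, apply Lemma 5.2 to the feature of the node $\{p,y_1,\dots,y_{w+1}\}$, restricted to $p=0$. This gives a level set on which some $y_\ell$ takes every value in $[0,1]$. Fix $t$ with $\chi_\ell(t)=1$.

Fix $n$ and set $s=1/n$. For $j\in\{1,\dots,n\}^N$, define $x_j^0\in\mathcal X_{\gamma_N}$ as follows. In module $l$, take $p=0$ and a point of the level set with $y_\ell=j_l/n$. Because the features are nested, $z_{\gamma_N}(x_j^0)$ does not depend on $j$.

Obtain $x_j$ from $x_j^0$ by changing $p$ to $R_ne_\ell$ in each module. Since $z_{\gamma_N}$ is Lipschitz, the $n^N$ points $z_{\gamma_N}(x_j)$ lie in one ball of radius $CR_n$.

On the other hand, $H^N_{n,j}(x_j)=\tau_n$, so $\rho_{\gamma_N}(x_j,x_{j'})=\tau_n$ for $j\ne j'$. By $\theta$-regularity, the points $z_{\gamma_N}(x_j)$ are separated by at least $(\tau_n/C)^{1/\theta}$. Comparing volumes gives
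$$
n^N\le\big(1+C'R_n\tau_n^{-1/\theta}\big)^w ,
$$
with $C'$ independent of $n$. Letting $n\to\infty$ yields
$$
N\le w\Big(\frac{1+\kappa}{\theta}-\kappa\Big).
$$
With $\kappa=N/(r-1)$, this is (9). ∎

Letting $N\to\infty$ gives the upper bound on $\theta^*(r,w)$ stated in Section 1.1. The right-hand side of (9) is already below $1$ when $N=w+1$, which gives the following consequence.

**Corollary 5.3.** *For every $w\ge1$ there are a binary tree and a Lipschitz function of $d=(w+2)(w+3)$ variables whose feature-ranks are all at most $2$, but which no network on that tree with width $w$ and locally Lipschitz nodes represents.*

## 6 Conclusion and perspectives

### 6.1 Conclusion

Feature-ranks do support a theory of hierarchical approximation. The near-optimality of leaves-to-root algorithms survives, with a constant $4$, once projections are replaced by resampling. Exact continuous representations exist at essentially twice the feature-rank, and this factor cannot be lowered. What fails is the preservation of Lipschitz regularity: at width $w$, the loss in Hölder exponent is of order $r/w$. Polynomials escape this last obstruction.

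### 6.2 Perspectives

We have not decided whether $W(r)$ equals $2r$ or $2r+1$, and our obstructions do not cover $r=1$. The two bounds on $1-\theta^*(r,w)$ differ by a constant factor.

The uniform error bound $C\delta^{\theta^L}$ of Theorem 4.2 deteriorates with the depth. We do not know whether a bound linear in $\delta$ holds at bounded width.

Finally, Theorem 3.1 assumes access to the population losses and to exact conditional sampling. Its implementation with estimated conditional laws and quadratic surrogates remains to be studied.
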